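# Exponential Convergence of Softmax Gating from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax gating can be computed by a dynamical system that minimizes an entropy-regularized cost over the probability simplex. Rossi, Centorrino, Bullo, and Russo proved that both the energy and the state of this system converge exponentially. Existing arguments, however, have two parts: an analysis of the dynamics, and a separate analysis of the cost around its minimizer. Here, we show that the second part can be removed. One inequality, obtained in four lines, compares the trajectory with an arbitrary point of the simplex. Discarding its quadratic terms gives the rate for the energy, and evaluating it where the energy is nearly stationary gives the rate for the state. The hypotheses and constants of the theorem are unchanged. The proof uses no optimality condition, no variational characterization of the softmax, and no Pinsker inequality.

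## I. Introduction

An agent that blends several stored behaviors must settle on the blending weights before it acts. In the model of Rossi, Centorrino, Bullo, and Russo [1], the weights follow a *softmax gradient flow*. The main theorem of that work (Supplemental Material, Sec. 3) guarantees that they settle exponentially fast, at rates that depend only on the time constant of the flow.

The same dynamics is studied in other fields. In game theory it is the logit dynamics [2], and for probability measures it is entropic fictitious play, whose dissipation identity and exponential convergence were established by Chen, Ren, and Wang [3]. The shortest analysis of this flow that we know is due to Nitanda et al. [4, Theorem 3]. It combines the dissipation identity with the *entropy sandwich* of [5, 6], a two-sided bound on the energy gap by Kullback–Leibler (KL) divergences. The flow is also a continuous-time generalized conditional gradient method, for which decay of the cost is known [7, Sec. 3.6].

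Each of these routes needs a further argument to pass from the energy to the state. In [1], one shows that the minimizer is interior, introduces a Lagrange multiplier, and applies Pinsker's inequality. The sandwich requires the fixed-point equation for the minimizer, again followed by Pinsker's inequality. The conditional gradient route requires a separate strong convexity argument.

This work obtains both rates from one estimate along the flow. The idea is to compare the trajectory with a free point of the simplex and to keep the quadratic remainder. All that we use about the minimizer is that no point has lower energy.

## II. Results

Let $\Delta_n$ be the probability simplex in $\mathbb R^n$, let $\varepsilon,\tau>0$, and let $\mathsf F:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable on $\Delta_n$. The energy is

$$
V(\mathbf x)=\mathsf F(\mathbf x)+\varepsilon\sum_{i=1}^n x_i\ln x_i,\qquad \mathbf x\in\Delta_n, \tag{1}
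$$

with $0\ln0=0$. Since $V$ is continuous and $\Delta_n$ is compact, $V$ has a minimizer $\mathbf x^\star$. The softmax gradient flow is

$$
\tau\dot{\mathbf x}=\mathbf s-\mathbf x,\qquad \mathbf s:=\operatorname{softmax}\bigl(-\varepsilon^{-1}\nabla\mathsf F(\mathbf x)\bigr), \tag{2}
$$

where $\operatorname{softmax}(\mathbf z)_i=e^{z_i}/\sum_j e^{z_j}$. Throughout, $\mathbf x(t)$, $t\ge0$, is any solution of Eq. (2) with $\mathbf x(0)\in\Delta_n$, boundary points included. We write $v(t):=V(\mathbf x(t))$, and $\|\cdot\|$ is the Euclidean norm. Proofs are in Sec. IV.

### A. The Flow Satisfies a Comparison Inequality

**Lemma 1 (Comparison with a free point).** *For every $t>0$, the state $\mathbf x=\mathbf x(t)$ lies in $\Delta_n$ and has positive entries. Moreover, for every $\mathbf y\in\Delta_n$,*

$$
v+\tau\dot v+\frac\varepsilon2\|\mathbf s-\mathbf x\|^2+\frac\varepsilon2\|\mathbf s-\mathbf y\|^2\le V(\mathbf y). \tag{3}
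$$

Eq. (3) can be read in two ways. Without the squares, it bounds $\dot v$ and so gives a decay rate. At times when $\dot v$ is nearly zero, it places a paraboloid centered at $\mathbf s$ below the graph of $V$.

### B. The Inequality Yields Both Convergence Rates

These two readings give the two parts of the theorem of [1].

**Theorem 1 (Exponential convergence).** *The minimizer $\mathbf x^\star$ is unique and, for all $t\ge0$:*

*(i) the energy satisfies*

$$
V(\mathbf x(t))-V(\mathbf x^\star)\le e^{-t/\tau}\bigl(V(\mathbf x(0))-V(\mathbf x^\star)\bigr);
$$

*(ii) the state satisfies*

$$
\|\mathbf x(t)-\mathbf x^\star\|\le\sqrt{\frac2\varepsilon\bigl(V(\mathbf x(0))-V(\mathbf x^\star)\bigr)}\;e^{-t/(2\tau)}.
$$

### C. The Equilibrium and Energy Properties Follow

Several facts that earlier proofs establish beforehand now come afterwards. None is used to prove Theorem 1.

**Corollary 1.**

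*(i) For $t>0$, $\tau\dot v\le-\varepsilon\|\mathbf s-\mathbf x\|^2$, so the energy strictly decreases away from equilibrium.*

*(ii) The point $\mathbf x^\star$ is the only equilibrium of Eq. (2) in $\Delta_n$, and its entries are positive.*

*(iii) For all $\mathbf y\in\Delta_n$, $\varepsilon D_{\mathrm{KL}}(\mathbf y\,\|\,\mathbf x^\star)\le V(\mathbf y)-V(\mathbf x^\star)$, where $D_{\mathrm{KL}}(\mathbf p\,\|\,\mathbf q)=\sum_i p_i\ln(p_i/q_i)$.*

## III. Discussion

The table lists what each route requires beyond convexity of $\mathsf F$, invariance of the simplex, and integration of a linear differential inequality. Where a source does not state the Euclidean bound, the last column gives what is needed to reach it.

| Route | Rate for the energy | Additional input for the state |
|---|---|---|
| Rossi et al. [1] | Dissipation identity; variational characterization of the softmax | Interiority of $\mathbf x^\star$; Lagrange multiplier; Pinsker's inequality |
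| Entropy sandwich [4–6] | Dissipation identity; upper half of the sandwich | Fixed-point equation for $\mathbf x^\star$; lower half of the sandwich; Pinsker's inequality |
| Conditional gradient [7] | Variational characterization of the softmax; convexity of the negative entropy | Separate strong convexity argument |
| This work | Eq. (3) | None: Eq. (3) is used again |

The individual ideas have precedents. With $\mathbf y=\mathbf x^\star$ and the squares dropped, Eq. (3) is the differential inequality reached in [1, 4], and bounding $\mathsf F$ by its tangent plane is the usual conditional gradient step [7]. Estimates with a free comparison point are familiar from the three-point inequality [8] and from evolution variational inequalities [9]. Using a flow to prove a static inequality is a device found in [10, 11]. The growth bound in Eq. (6) below is known, and Corollary 1(iii) is the lower half of the sandwich.

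Our contribution is the observation that the estimate driving the energy decay already contains the growth bound, so the minimizer needs no analysis of its own. The argument is written for the finite simplex, as in [1], and we make no claim about the measure-valued setting of [3–6].

## IV. Materials and Methods

### A. Background

The function $u\ln u$ has second derivative $1/u\ge1$ on $(0,1]$. Taylor's formula at $b$ therefore gives

$$
a\ln\frac ba\le b-a-\frac12(b-a)^2,\qquad a\in[0,1],\quad b\in(0,1], \tag{4}
$$

where the left side is $0$ if $a=0$.

### B. Proof of Lemma 1

The entries of $\mathbf s$ are positive and sum to one. By Eq. (2), each $e^{t/\tau}x_i$ is thus strictly increasing, and $e^{t/\tau}\bigl(\sum_i x_i-1\bigr)$ is constant, hence zero. This proves the first claim and shows that $v$ is differentiable for $t>0$.

By the definition of $\mathbf s$, we have $\partial_i\mathsf F(\mathbf x)=-\varepsilon\ln s_i+c$, with $c$ independent of $i$. Then

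$$
\begin{aligned}
v+\tau\dot v
&=\mathsf F(\mathbf x)+\nabla\mathsf F(\mathbf x)^\top(\mathbf s-\mathbf x)+\varepsilon\sum_i s_i\ln x_i\\
&\le\mathsf F(\mathbf y)+\nabla\mathsf F(\mathbf x)^\top(\mathbf s-\mathbf y)+\varepsilon\sum_i s_i\ln x_i\\
&=V(\mathbf y)+\varepsilon\sum_i\Bigl(s_i\ln\frac{x_i}{s_i}+y_i\ln\frac{s_i}{y_i}\Bigr)\\
&\le V(\mathbf y)-\frac\varepsilon2\|\mathbf s-\mathbf x\|^2-\frac\varepsilon2\|\mathbf s-\mathbf y\|^2.
\end{aligned}\tag{5}
$$

The first line is the chain rule, with $\sum_i(s_i-x_i)=0$. The second is convexity of $\mathsf F$. The third substitutes the expression for $\partial_i\mathsf F(\mathbf x)$, and $c$ cancels because $\sum_i(s_i-y_i)=0$. The fourth applies Eq. (4) to each term, and the linear parts add up to $\sum_i(x_i-y_i)=0$. ∎

### C. Proof of Theorem 1

(i) Take $\mathbf y=\mathbf x^\star$ in Eq. (3) and drop the squares. The function $e^{t/\tau}\bigl(v(t)-V(\mathbf x^\star)\bigr)$ then has nonpositive derivative for $t>0$. It is continuous at $t=0$, so it never exceeds its initial value.

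(ii) Since $v\ge V(\mathbf x^\star)$ at all times, $\dot v$ cannot stay below a negative constant. Hence, for each integer $k\ge1$, there is $t_k>0$ with $\tau\dot v(t_k)\ge-1/k$. At that time, Eq. (3) gives

$$
\frac\varepsilon2\|\mathbf s(t_k)-\mathbf y\|^2\le V(\mathbf y)-V(\mathbf x^\star)+\frac1k\qquad\text{for all }\mathbf y\in\Delta_n.
$$

The choice $\mathbf y=\mathbf x^\star$ shows that $\mathbf s(t_k)\to\mathbf x^\star$. Letting $k\to\infty$ for arbitrary $\mathbf y$, we obtain

$$
\frac\varepsilon2\|\mathbf x^\star-\mathbf y\|^2\le V(\mathbf y)-V(\mathbf x^\star). \tag{6}
$$

Thus the minimizer is unique, and (ii) follows from (i) on setting $\mathbf y=\mathbf x(t)$. ∎

### D. Existence of Solutions and Proof of Corollary 1

Theorem 1 concerns a given solution and does not require solutions to be unique. For completeness, we check that they exist. In Eq. (2), evaluate $\nabla\mathsf F$ at the Euclidean projection of $\mathbf x$ onto $\Delta_n$. The resulting vector field is continuous and grows at most linearly. By Peano's theorem it has a solution from every initial point, and every solution extends to $[0,\infty)$. The first paragraph of Sec. IV B applies unchanged and keeps solutions that start in $\Delta_n$ there, where the projection is the identity.

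We now prove the corollary.

(i) Take $\mathbf y=\mathbf x(t)$ in Eq. (3).

(ii) An equilibrium in $\Delta_n$ is a constant solution, so it equals $\mathbf x^\star$ by Theorem 1. Conversely, along any solution, $\mathbf x(t)\to\mathbf x^\star$, and continuity of $\nabla\mathsf F$ gives

$$
\tau\dot{\mathbf x}(t)\to\operatorname{softmax}\bigl(-\varepsilon^{-1}\nabla\mathsf F(\mathbf x^\star)\bigr)-\mathbf x^\star.
$$

A bounded curve cannot have a nonzero limiting velocity. Hence $\mathbf x^\star$ is an equilibrium and, being a value of the softmax, has positive entries.

(iii) In the third line of Eq. (5), apply Eq. (4) only to the terms $s_i\ln(x_i/s_i)$. This gives $v+\tau\dot v+\varepsilon D_{\mathrm{KL}}(\mathbf y\,\|\,\mathbf s)\le V(\mathbf y)$. Evaluate at $t_k$ and let $k\to\infty$. ∎
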